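# Few-Level Gaussian Priors for Near-Optimal Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A general gaussian prior may assign a different weight decay to every direction in weight space, whereas priors used in practice tie the weights into a few groups. We determine the worst-case cost of this restriction for the noisy linear perceptron with gaussian inputs. We compare the expected generalization error of the best prior having at most $K$ distinct weight decays, in whitened input coordinates, with that of the best unrestricted gaussian prior. Both priors are chosen with knowledge of the noise level and of the second moments of the rule. For $p\ge3$ examples and $K\le3$, the ratio of the two errors is unbounded. For $K\ge4$, its supremum over all network sizes, rules and noise levels is $(1+o(1))\,\ell\coth\ell$ as $p\to\infty$, uniformly in $K$, where $\ell=\log p/(2K-4)$. Four weight decays therefore always come within a factor $(\frac14+o(1))\log p$ of the optimum. To guarantee a constant factor, order $\log p$ weight decays are necessary and sufficient.

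**Keywords:** Learning and generalization, Priors, Weight decay, Generalized ridge regression.

## 1 Introduction

Information about an unknown rule can be passed to a learning procedure through a prior. For a linear perceptron, a gaussian prior amounts to a quadratic penalty. The simplest penalty has one weight decay, and the most general has as many as there are weights. Between these extremes one divides the weights into groups and gives each group its own decay. We call the distinct decays the *levels* of the prior, and ask how many are needed.

Extending the analysis of Krogh and Hertz (1992), Saad (1996) calculated the generalization error for general gaussian priors in the thermodynamic limit. He examined two families: diagonal penalties with two values, and block penalties with constant off-diagonal elements. Both families have two levels. He showed that a single level is generally unstable against the introduction of a second, and left the size of the possible improvement for further study. This leads to a further question: how much of the benefit of a general prior can two levels, or $K$ levels, be relied upon to deliver?

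Later work treats the groups as given. Van de Wiel et al. (2016) estimated group penalties from data. Ignatiadis and Lolas (2021) found the limiting error and optimal penalties for a fixed number of large groups, and Wu and Xu (2020) identified the optimal unrestricted penalty in the same limit. At finite sample size, Ayme and Loureiro (2025) bounded the error of the optimal unrestricted penalty from above and below.

A related line of work suggests that a keep-or-discard decision should suffice up to a constant. For fixed inputs, Dhillon et al. (2013) showed that truncation to principal components is within a factor four of ridge regression. Kim et al. (2026) obtained a constant-factor comparison with all monotone spectral filters for gaussian inputs, at bounded signal-to-noise ratio. For a weighted mean, the loss caused by rounding the weights goes back to Tukey (1948).

Here we allow the groups to be chosen optimally and place no restriction on the network size or the signal-to-noise ratio. We find that three levels give no guarantee at all, and we obtain the asymptotically exact worst-case loss for every larger number of levels. We know of no earlier result on this quantity, even for its order of magnitude. The hardest rules we construct have about as many relevant weights as there are examples. Thermodynamic formulae are unreliable there, so we work with exact averages throughout.

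Section 2 defines the performance measures and states the result. Section 3 constructs rules for which few levels perform badly, and section 4 constructs priors that match these lower bounds. Section 5 discusses the outcome. Technical estimates are proved in the appendices.

## 2 Performance measures

### 2.1 The model and the main result

The data consist of $p\ge3$ pairs $(x^\mu,y^\mu)$ with
$$y^\mu=w^0\cdot x^\mu+\eta^\mu .$$
The inputs $x^\mu\in\mathbb R^N$ are centred gaussians with covariance $\Xi\succ0$, and the noise is centred gaussian with variance $\sigma^2>0$. The rule $w^0$ has a finite second moment matrix $W\ne0$. All these variables are independent.

Let $X$ have rows $x^\mu$. A penalty matrix $B\succ0$ gives the maximum a posteriori rule and generalization error
$$\hat w=(X^TX+B)^{-1}X^Ty,\qquad \epsilon(B)=E\,(\hat w-w^0)^T\,\Xi\,(\hat w-w^0).$$
The levels of $B$ are the distinct eigenvalues of $\Xi^{-1}B$, which is the matrix $L$ of Saad (1996). Let $\epsilon_*$ be the infimum of $\epsilon(B)$ over all $B$. Let $\epsilon_K$ be the infimum over those $B$ with at most $K$ levels, the eigenvectors being arbitrary. Define
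$$\rho_K(p)=\sup_{N,\,\Xi,\,W,\,\sigma}\ \epsilon_K/\epsilon_* .$$

**Theorem.** *If $K\le3$, then $\rho_K(p)=\infty$ for every $p\ge3$. As $p\to\infty$, uniformly in $K\ge4$,*
$$\rho_K(p)=(1+o(1))\,\ell\coth\ell,\qquad \ell=\frac{\log p}{2(K-2)} .\tag{2.1}$$

For fixed $K\ge4$, the worst-case loss is thus asymptotic to $\log p/(2K-4)$. The least number of levels that guarantees a fixed factor $\gamma>1$ is asymptotic to $\log p/(2\ell_\gamma)$, where $\ell_\gamma\coth\ell_\gamma=\gamma$.

After a linear change of coordinates we may assume that $\Xi=I$ and $W=\mathrm{diag}(v_1,\dots,v_N)$, with $v_1\ge\dots\ge v_N\ge0$.

### 2.2 Tying weights

A *spectrum* $u=(u_1,\dots,u_n;\tau)$ is a list of nonnegative variances together with a noise variance. The numbers $b_j=1/u_j$ are its *precisions*. Let $z_j$ be independent standard gaussian vectors with coordinates indexed by $0,\dots,p$, and put
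$$Q=\tau I+\sum_ju_jz_jz_j^T,\qquad t(u)=\frac1{p-1}\,E\min_{c:\,c_0=1}c^TQc .\tag{2.2}$$
The minimum equals $1/(Q^{-1})_{00}$ when $Q$ is invertible. We allow $u_j=\infty$ by monotone limits, and call such a weight *flat*.

Given the inputs, $Q$ is the second moment matrix of one test output and $p$ training outputs. The minimum in (2.2) is therefore the error of the best linear predictor of the test output. This is the predictor with $B=\tau\,\mathrm{diag}(b)$, so for $\tau>0$,
$$(p-1)\,t(u)=\tau+E\,\mathrm{tr}\big(\mathrm{diag}(b)+X^TX/\tau\big)^{-1}.\tag{2.3}$$
Both expressions are standard; see Ayme and Loureiro (2025). For the true spectrum $v=(v_1,\dots,v_N;\sigma^2)$ we write
$$t=t(v)=\frac{\epsilon_*+\sigma^2}{p-1},\qquad t_K=\frac{\epsilon_K+\sigma^2}{p-1}.$$

By (2.2), $t(u)$ is nondecreasing, concave and homogeneous of degree one. It is also continuous at finite arguments and symmetric in the variances. We use the following consequences.

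- Replacing the variances by a list that they majorize cannot decrease $t$. In particular, averaging a set of variances cannot decrease $t$.
- By Jensen's inequality, *moving weights into the noise* cannot decrease $t$. This means deleting them and adding their variances to $\tau$.
- If the noise is replaced by $M$ extra variances $\tau/M$, the resulting value increases to $t(u)$ as $M\to\infty$. This follows from the preceding two facts, the law of large numbers and Fatou's lemma.

**Lemma 1.** *The number $t_K$ is the minimum of $t(\bar v)$ over partitions of the weights into at most $K$ groups, where $\bar v$ replaces each variance by the mean of its group. The minimum is attained by groups of consecutive indices.*

*Proof.* We have $\epsilon(B)=\mathrm{tr}(WF)+\sigma^2a_0$, where $F=E[B(X^TX+B)^{-2}B]$ and $a_0$ does not depend on $W$. Let $P_i$ be the eigenprojections of $B$. By rotational invariance, $F=\sum_ia_iP_i$, and the numbers $a_0,a_1,\dots$ depend only on the levels and their multiplicities.

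By the trace rearrangement inequality, the best orientation makes the $P_i$ project onto consecutive blocks of coordinates. For any $B$ that is constant on the groups of a coordinate partition, $\epsilon(B)$ is unchanged when $v$ is replaced by $\bar v$. The unrestricted optimum for $\bar v$ is $B=\sigma^2\mathrm{diag}(1/\bar v_j)$, taken as a limit if a mean vanishes. This optimum is itself constant on the groups. ∎

We call $u$ a *$K$-group envelope* of $v$ if it is obtained by forming at most $K$ groups and treating each group in one of two ways. Either the group is moved into the noise, or its members receive a common variance, possibly infinite, that is at least the group mean. Lemma 1 gives $t_K\le t(u)$ for every such $u$.

The proof also shows that a diagonal $B$ sees only the diagonal of $W$. Hence the theorem holds equally for a fixed rule with $\Xi=I$, when both infima are taken over diagonal penalties. One sets $v_j=(w_j^0)^2$.

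### 2.3 A dual formula

Let $\tau=0$, and let there be $n>p$ positive variances. Put $m=n-p$, and let $g_j$ be independent standard gaussian vectors in $\mathbb R^m$. Then
$$t(u)=E\,\mathrm{tr}\Big(\sum_jb_jg_jg_j^T\Big)^{-1}.\tag{2.4}$$

To see this, let the columns of $U$ be an orthonormal basis of $\ker X$. The noiseless error is $(p-1)t(u)=E\,\mathrm{tr}(U^T\mathrm{diag}(b)U)^{-1}$. The matrix $G$ with rows $g_j$ can be realized as $U(G^TG)^{1/2}$, with $U$ uniformly distributed and independent of $G^TG$. Since $E(G^TG)^{-1}=I/(p-1)$, Eq. (2.4) follows.

Eq. (2.4) has two consequences. Both extend to $\tau>0$ on replacing the noise by many small variances.

- The function $t$ is convex and symmetric in the precisions. Concentrating the precisions, in the sense of majorization, cannot decrease it.
- Deleting one flat weight and one example leaves $t$ unchanged, provided at least two examples remain.

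For a spectrum in decreasing order, define
$$\Delta_k=\sum_{j\le k}\frac1{u_j},\qquad \tau_k=\tau+\sum_{j>k}u_j,\qquad d_u(s)=\frac\tau s+\sum_j\frac{u_j}{u_j+s},$$
with $\Delta_k=0$ for $k\le0$. At the optimal prior, Saad's thermodynamic equation (2.11) reads $d_u(t)=p$.

For independent standard normal $g,g'$, define also
$$\Psi(\Delta,a,\tau)=E\,\frac1{\Delta+g^2/a+g'^2/\tau}=\int_0^\infty\frac{e^{-\Delta y}\,dy}{\sqrt{(1+2y/a)(1+2y/\tau)}} .$$
Substituting $y\to Ly$ and splitting the integral at $y=\tau$ gives
$$\Psi(\Delta/L,a,\tau)\le2\sqrt L\,\big(\Psi(\Delta,a,\tau)+\tau\big)\qquad(L\ge1).\tag{2.5}$$

**Lemma 2.** *Let $u$ be a spectrum in decreasing order.*

(a) *For $p<k\le n$, we have $t(u)\ge(k-p)/\Delta_k$.*

(b) *If the variances are finite and $t(u)>0$, then $d_u(t(u))\le p+1$.*

(c) *If $0<u_p<\infty$ and $\tau_p>0$, then $\frac12\Psi\le t(u)\le\tau_p+4\Psi$, where $\Psi=\Psi(\Delta_{p-1},\tau_{p-1},\tau_p)$.*

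(d) *Let $n=p+m$ with $m\ge1$, let $0<\Delta_n<\infty$, and let $D\ge4$ be an integer. If every precision is at most $\Delta_n/(Dm)$, then*
$$t(u)\le\Big(1+\frac6D\Big)\frac m{\Delta_n}+\frac{10D\tau}m .$$

The proof is in appendix A.

## 3 Rules that need many levels

By continuity as $\sigma\to0$, it suffices to exhibit noiseless spectra for which $t_K/t$ is large.

### 3.1 Three levels or fewer

Take $N=p+1$ and the variances $(L',\dots,L',L,1,1/L)$, where $L'\ge pL$ and $L\ge2$. By (2.4), for every such $L'$,
$$t\le\int_0^\infty\frac{dy}{\sqrt{(1+2y/L)(1+2y)(1+2yL)}}=O(L^{-1/2}\log L).$$

In a partition into at most three consecutive groups, two neighbours among the last four weights share a group. Averaging only that pair gives a lower bound on $t(\bar v)$. There are three cases.

- If the pair is $(1,1/L)$, the total precision is at most $6$. Lemma 2(a) gives the lower bound $1/6$.
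- If the pair is $(L,1)$, the first $p$ precisions sum to at most $5/L$. Eq. (2.4) and Jensen's inequality give the lower bound $E(5/L+Lg^2)^{-1}\ge\frac L6P(|g|\le1/L)\ge1/15$.
- If the pair is $(L',L)$, the lower bound increases to $E(g^2+Lg'^2)^{-1}=\infty$ as $L'\to\infty$.

Thus $t_3\ge1/15$ for large $L'$. Letting $L\to\infty$ proves that $\rho_K(p)=\infty$ for $K\le3$.

### 3.2 Four levels or more

Put $J=K-2$ and $i_0=\lceil\log^2p\rceil$, with $p$ large. Take the variances
$$p^3,\quad i_0+p,\ i_0+p-1,\ \dots,\ i_0+1,\quad\text{followed by }p^3\text{ zeros}.$$
The $p+1$ positive variances have total precision $(1+o(1))\log p$. Lemma 2(d), applied to them with $m=1$ and $D=i_0$, gives
$$t\le(1+o(1))/\log p .$$

Consider a partition into at most $K$ consecutive groups. Note that $2J\tanh\ell\ge1$ for large $p$.

Suppose first that at most $K-1$ groups contain a positive variance. Splitting the zeros off their groups cannot increase $t(\bar v)$. After this splitting, the first group has total precision at most $(p+1)^2/p^3$. Each of the other positive groups, of which there are at most $J$, is an integer interval $(i,i']$. Its total precision after averaging is
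$$\frac{2(i'-i)}{i'+i+1}\le2\tanh\Big(\tfrac12\log\frac{i'}i\Big).$$
The numbers $\log(i'/i)$ sum to at most $\log p$. Concavity of $\tanh$ and Lemma 2(a) now give
$$t(\bar v)\ge\frac{1-o(1)}{2J\tanh\ell}.\tag{3.1}$$

Suppose instead that all $K$ groups contain a positive variance. The last group then contains all the zeros and $r\ge1$ positive variances. Its mean is at most one, so it contributes at least $ri_0/2$ to $d_{\bar v}(1)$. The other $p+1-r$ weights have total precision at most $2\log p$. Therefore
$$d_{\bar v}(1)\ge p+1-r-2\log p+ri_0/2>p+1 .$$
Lemma 2(b) gives $t(\bar v)>1$, so (3.1) holds again.

Dividing (3.1) by the bound on $t$ proves the lower bound in (2.1).

## 4 Priors that attain the bound

Appending zero variances leaves $t$ unchanged and cannot decrease $t_K$. By continuity we may therefore assume that $N\ge2p$ and that all $v_j$ are positive.

To obtain uniformity, consider an arbitrary sequence of problems with $p\to\infty$ and $K\ge4$. After passing to a subsequence, either $\ell\to\infty$ or $\ell$ is bounded. Sections 4.2 and 4.3 prove, in these two cases, that
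$$t_K\le(1+o(1))\,\ell\coth\ell\;\,t .\tag{4.1}$$
Section 4.4 deduces the same bound for $\epsilon_K/\epsilon_*$.

### 4.1 Choosing the groups

Averaging a group $I$ of variances $a_j$ leaves it with total precision $|I|^2/\sum_Ia_j$. The next lemma retains as much precision as possible, by the familiar device of a randomly shifted geometric grid.

**Lemma 3.** *Let $a_1,\dots,a_n>0$ with $n\le2p$. Let $J\ge1$ and $y=\log p/(2J)$. There are at most $J$ disjoint groups $I$ such that*
$$\sum_I\frac{|I|^2}{\sum_{j\in I}a_j}\ge(1-o(1))\,\frac{\tanh y}y\sum_j\frac1{a_j},$$
*where $o(1)\to0$ as $p\to\infty$, uniformly in $J$ and in the $a_j$.*

*Proof.* Normalize so that $\min_ja_j=1$. Discarding the $a_j>p\log p$ loses at most a fraction $2/\log p$ of $\sum_j1/a_j$. Put
$$L=\log(p\log p),\qquad M=\max(J,\lceil\sqrt L\rceil),\qquad h=L/(M-1).$$
Group the remaining numbers $\log a_j$ by a uniformly shifted grid of mesh $h$. At most $M$ cells are occupied.

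For a cell with left endpoint $\theta$, write $a_j=e^{\theta+s_j}$. Each $s_j$ is uniform on $[0,h)$. For any $c$, completing the square gives
$$\frac{|I|^2}{\sum_Ia_j}\ge2ce^{-\theta}|I|-c^2e^{-2\theta}\sum_Ia_j=\sum_{j\in I}\frac{2ce^{s_j}-c^2e^{2s_j}}{a_j}.$$
With $c=2/(e^h+1)$, each numerator has mean $(2/h)\tanh(h/2)$. Choose a shift that achieves at least the mean, and keep the best $J$ cells. The fraction retained is at least
$$\frac JM\cdot\frac2h\tanh\frac h2 .$$
If $M=J$, then $h/2=(1+o(1))y$. If $M>J$, then $h\ge\sqrt L$ and the fraction is $(1-o(1))/y$. Both cases give the claim. ∎

Whenever we apply the lemma, we average the selected groups and collect the unselected weights into one flat group.

### 4.2 Fewer than logarithmically many levels

Suppose that $\ell\to\infty$, and put $J=K-2\ge2$. Fix an integer $D\ge4$ and set $\Lambda=8D^3$. In this subsection $\Delta_k$ and $\tau_k$ refer to $v$.

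**The case $\tau_p\le\Lambda t$.** Apply Lemma 3 with $J-1$ groups to the first $p-1$ variances. Leave weight $p$ in a group of its own, and move the later weights into the noise. This is a $K$-group envelope with the same $\tau_{p-1}$ and $\tau_p$ as $v$. Its first $p-1$ precisions eventually sum to at least $\Delta_{p-1}/(3\ell)$. Both sides of Lemma 2(c), together with (2.5), give
$$t_K\le\tau_p+8\sqrt{3\ell}\,(2t+\tau_p)=o(\ell)\,t .$$

**The case $\tau_p>\Lambda t$.** Let $m\ge1$ be the least integer with $\tau_{p+m}\le\Lambda mt$. It exists because $\tau_N=\sigma^2\le pt$ and $N\ge2p$. Put $k=p+m$. We claim that
$$\Delta_{k-Dm}\ge(1-1/D)\,m/t .\tag{4.2}$$

If $v_k\ge D^2t$, the last $Dm$ terms of $\Delta_k$ sum to at most $m/(Dt)$. Then (4.2) follows from Lemma 2(a).

If $v_k<D^2t$, we use the minimality of $m$, which gives $\tau_{k-1}>\Lambda t\max(m-1,1)\ge4D^3mt$. The noise and the weights $j\ge k$ therefore contribute at least $\tau_{k-1}/((1+D^2)t)\ge2Dm$ to $d_v(t)$. By Lemma 2(b),
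$$\sum_{j<k}\frac t{v_j+t}\ge(k-1)-(p+1)+2Dm\ge2Dm-1 .$$
Each term is at most one. Removing the last $Dm-1$ terms leaves $t\Delta_{k-Dm}\ge Dm$, which proves (4.2).

Now apply Lemma 3 with $J$ groups to the first $k-Dm$ variances. Let $a$ be the smallest of the resulting group means. Add the next $Dm$ weights to that group, raising their variances to $a$. Move the weights $j>k$ into the noise.

The result is a $K$-group envelope. Its total precision $\Delta'$ satisfies
$$\Delta'\ge(1-o(1))\Big(1-\frac1D\Big)\frac m{\ell t},\qquad \Delta'\ge\frac{Dm}a .$$
Its largest precision is $1/a$, so Lemma 2(d) applies and gives
$$t_K\le(1+o(1))\,\frac{1+6/D}{1-1/D}\,\ell t+10D\Lambda t .$$
Since $\ell\to\infty$ and $D$ is arbitrary, (4.1) follows.

### 4.3 At least logarithmically many levels

We need two resolvent estimates. They are finite-size counterparts of the usual deterministic equivalents (compare Cheng and Montanari, 2024). Appendix B proves them by the standard methods of Schur complements and gaussian integration by parts. In both, the $g_j$ are independent standard gaussian vectors in $\mathbb R^m$.

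**Lemma 4.** *Let $A\succ0$ be fixed, let $0\le b_j\le\beta$, and put $\Delta=\sum_jb_j$. Define $R=(A+\sum_jb_jg_jg_j^T)^{-1}$ and $H=(A+\Delta I)^{-1}$. Then*
$$(1-7\beta\,\mathrm{tr}H)\,ER\preceq H\preceq ER .$$

**Lemma 5.** *Let $\varepsilon>0$ and $b_j\ge0$. Put $R=(\varepsilon I+\sum_jb_jg_jg_j^T)^{-1}$, $T=\mathrm{tr}R$, and $\xi=(R_{11})^\nu$ with $\nu\in\{-1,0,1\}$. Suppose that $s,\kappa>0$ satisfy*
$$f(s):=\varepsilon s+\sum_j\frac{b_js}{1+b_js}\ge m+5+\kappa .$$
*Then $E(\xi T)\le(1+2/\kappa)\,s\,E\xi$.*

To apply these lemmas to a spectrum $u$, replace its noise by $M$ small variances, which does not increase $d_u$. Then add $\varepsilon I$ to the matrix in (2.4). We call the result the *regularized dual* of $u$. It satisfies $f(s)\ge m+p-d_u(s)$, and $ET\to t(u)$ as $\varepsilon\to0$ and $M\to\infty$. In particular, the case $\nu=0$ gives
$$d_u(s)\le p-5-\kappa\quad\Longrightarrow\quad t(u)\le(1+2/\kappa)\,s .\tag{4.3}$$

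Suppose now that $\ell$ is bounded, so that $K\to\infty$. Fix a constant $r_0\ge1+\sup\ell\coth\ell$ and a number $0<\delta<1/(100r_0)$. Define $s_-<s_+$ by
$$d_v(s_-)=p+7,\qquad d_v(s_+)=p-7 .$$
We build an envelope in three steps.

**Small variances.** Move all $v_j<\delta s_-$ into the noise, obtaining $v'$. Let $R$ and $H$ be the inverses of the matrices $Q$ in (2.2) for $v$ and $v'$ respectively. Condition on the vectors $z_j$ of the weights that were not moved. Jensen's inequality and Lemma 4 give
$$E\,\frac1{R_{00}}\ge E\,\frac{1-7\delta s_-\,\mathrm{tr}H}{H_{00}} .$$
Apply Lemma 5 to $H$ with $m=p+1$, $\nu=-1$, $\kappa=1$ and $s=1/s_-$. Its hypothesis holds because $f(1/s_-)=d_{v'}(s_-)\ge p+7$. We obtain
$$t(v)\ge(1-21\delta)\,t(v').\tag{4.4}$$

**Intermediate variances.** Round the variances in $[\delta s_-,2s_-]\cup[s_+,s_+/\delta]$ upwards to a geometric grid of ratio $1+\delta$, obtaining $v''$. Each variance strictly between $2s_-$ and $s_+$ contributes at least $1/6$ to $d_v(s_-)-d_v(s_+)=14$. There are therefore at most $84$ such variances, and each receives its own group. This step uses $O_\delta(1)$ groups. By monotonicity and homogeneity,
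$$t(v'')\le(1+\delta)\,t(v').\tag{4.5}$$

**Large variances.** Let $S=\{j:v_j>s_+/\delta\}$ and $\Delta_S=\sum_S1/v_j$. Since $d_v(s_+)<p$, we have $|S|\le2p$. Apply Lemma 3 to $S$ with the remaining $K-O_\delta(1)$ groups. This completes a $K$-group envelope $u$.

The precisions $b_j$ of $u$ on $S$ are at most $\beta=\delta/s_+$. Their sum $\Delta'$ is at least $\Delta_S/r$, where $r=(1+o(1))\ell\coth\ell$ and $1\le r\le r_0$.

Put $s=4r_0s_+$. Since $\beta s\le3$,
$$\sum_S\frac s{u_j+s}\ge\frac{s\Delta'}4\ge s_+\Delta_S\ge\sum_S\frac{s_+}{v_j+s_+}.$$
Thus $S$ contributes no more to $d_u(s)$ than to $d_v(s_+)$. The same holds for every other weight and for the original noise, because $s\ge2s_+$. Hence $d_u(s)\le p-7$.

In the regularized dual of $u$, apply Lemma 5 with $\nu=\kappa=1$ to each diagonal entry and sum. This gives $ET^2\le3s\,ET$. Let $A=\varepsilon I+\sum_{j\notin S}b_jg_jg_j^T$ and $H=(A+\Delta'I)^{-1}$. Both inequalities of Lemma 4, applied conditionally on $A$, yield
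$$E\,\mathrm{tr}H\ge ET-7\beta\,E\big[(E[T\mid A])^2\big]\ge(1-84r_0\delta)\,ET .$$
On the other hand,
$$H\preceq r\,(A+\Delta_SI)^{-1}\preceq r\,E\Big[\Big(A+\sum_Sg_jg_j^T/v_j\Big)^{-1}\Bigm|A\Big].$$
The matrix inside the last expectation belongs to the regularized dual of $v''$. Removing the regularization gives
$$(1-84r_0\delta)\,t(u)\le r\,t(v'').\tag{4.6}$$
Since $\delta$ is arbitrary, Eqs. (4.4)–(4.6) prove (4.1).

### 4.4 Removing the noise contribution

Pass to a further subsequence along which $\epsilon_*/\sigma^2$ converges in $[0,\infty]$. If the limit is infinite, (4.1) already gives the upper bound in (2.1). If it is finite, we prove that
$$\epsilon_2=O(\epsilon_*),\qquad\text{and}\qquad\epsilon_K/\epsilon_*\to1\ \text{ whenever }K\to\infty .\tag{4.7}$$
The first statement covers the case $\ell\to\infty$, and the second covers bounded $\ell$.

For a scale $s$ and $0<\delta\le1$, form one group from the $v_j>s/\delta$ and one from the $v_j\le\delta s$. Divide the rest into geometric cells of ratio $1+\delta$. This uses $O_\delta(1)$ groups, and only two if $\delta=1$. Within each group, averaging multiplies the contribution to
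$$e_v(s)=\sum_j\frac{v_j}{v_j+s}$$
by at most $1+\delta$.

Suppose first that $\epsilon_*/\sigma^2\to0$. Use this partition with $s=\sigma^2/p$. Apply Lemma 4 to (2.3), with $A$ the diagonal matrix of precisions and $\beta=1/\sigma^2$. It gives
$$s\,e_v(s)\le\epsilon_*,\qquad\epsilon_K\le\frac{s\,e_{\bar v}(s)}{1-7s\,e_{\bar v}(s)/\sigma^2}\le(1+\delta+o(1))\,\epsilon_* ,$$
whenever $K$ is at least the number of groups. This proves (4.7) in this case.

Suppose next that the limit is positive and finite. It then suffices to prove (4.7) with $t_2$, $t_K$ and $t$ in place of $\epsilon_2$, $\epsilon_K$ and $\epsilon_*$. We have $\sigma^2/t\ge\eta p$ for some constant $\eta\in(0,1)$.

Given $\gamma\in(0,1)$, use the partition above with $s=t$ and $\delta=\eta\gamma/4$. By Lemma 2(b),
$$d_{\bar v}((1+\gamma)t)\le(1+\delta)(p+1)-\frac{\gamma\eta p}{1+\gamma}\le p+2-\frac{\gamma\eta p}4 .$$
Eq. (4.3) gives $t_K\le(1+\gamma+o(1))\,t$ when $K\to\infty$.

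For two levels, take $\delta=\eta/4$. Make the weights with $v_j>t/\delta$ flat, and move the rest into the noise. By Lemma 2(b), there are at most $(1+\delta)(p+1)-\eta p$ flat weights, and the new noise is at most $2(p+1)t/\delta$. This envelope therefore has $d_u(t/\delta^2)\le p+2-\eta p/4$. Eq. (4.3) gives $t_2=O(t)$.

This proves (4.7) and completes the proof of the theorem. ∎

## 5 Discussion

We have found the worst-case loss from restricting a gaussian prior to $K$ weight decays. It is governed by the logarithm of the number of examples, however large the network.

The proof also explains the numbers in the theorem. One level is spent on weights that must be left unpenalized, and one on weights that must be suppressed. The remaining $K-2$ levels cover a range of variances of logarithmic width about $\log p$, and the hardest profile in that range is an arithmetic progression. Three levels fail because the two weights closest to the interpolation threshold may each need a level of their own. This last effect comes from rare, nearly singular training sets, and concerns the expected error.

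Two consequences bear on the priors of Saad (1996). First, by (4.7), two well-chosen levels are within a constant factor of the optimum for large $p$, as long as the optimal error is at most a constant multiple of the noise variance. Large losses require the error to dominate the noise. Second, by Lemma 1, the best $K$-level prior is exactly matched to the averaged spectrum. With the noise parameter at its true value, its mean posterior variance equals its generalization error. Saad's generalization consistency therefore vanishes for this prior even when its error is arbitrarily far from optimal, and cannot signal that more levels are needed.

Our comparison assumes gaussian inputs and priors chosen with knowledge of $W$ and $\sigma$. It does not include the cost of learning the groups from data. Nor have we determined the rate of convergence in (2.1).

## A Bounding the optimal error

We prove the four parts of Lemma 2.

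**(a)** Set the noise and the variances beyond index $k$ to zero. Then apply Jensen's inequality to (2.4).

**(b)** By replacing the noise with many small variances and passing to the limit, we may assume that $\tau=0$. Delete any zero variances. The claim is trivial if $n\le p+1$.

Otherwise take the $g_j$ in dimension $n-p-1$, and put
$$q_j=g_j^T\Big(\sum_{i\ne j}b_ig_ig_i^T\Big)^{-1}g_j .$$
By (2.4), $Eq_j$ is the value of $t$ for the spectrum with weight $j$ deleted. Hence $Eq_j\le t(u)$. The Sherman–Morrison formula and Jensen's inequality give
$$n-p-1=\sum_jE\,\frac{b_jq_j}{1+b_jq_j}\le\sum_j\frac{t(u)}{u_j+t(u)}=n-d_u(t(u)).$$

**(c)** For the lower bound, replace the noise by many small variances. Merge these and the variances with $j\ge p$ into the two values
$$a=\max(u_p,\tau_{p-1}/2),\qquad a'=\tau_{p-1}-a\ge\tau_p/2 .$$
The new list majorizes the old, so $t$ does not increase. There are now $p+1$ positive variances. Eq. (2.4) and Jensen's inequality give $t(u)\ge\Psi(\Delta_{p-1},a,a')\ge\Psi/2$.

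For the upper bound, move the weights $j>p$ into the noise. Concentrate the $p$ precisions into the two values
$$\beta_2=\max(b_p,\Delta_p/2),\qquad\beta_1=\Delta_p-\beta_2 .$$
They satisfy $\beta_2\ge\beta_1\ge\Delta_{p-1}/2$. Delete the $p-2$ flat weights together with $p-2$ examples. By (2.3),
$$t(u)\le\tau_p+EC_{11}+EC_{22},\qquad C=\big(\mathrm{diag}(\beta_1,\beta_2)+X^TX/\tau_p\big)^{-1},$$
where $X$ is now a $2\times2$ gaussian matrix.

The function $E\log\det C^{-1}$ is concave and symmetric in $(\beta_1,\beta_2)$, with partial derivatives $EC_{11}$ and $EC_{22}$. Therefore $EC_{22}\le EC_{11}$.

Let $X_1,X_2$ be the columns of $X$. The Schur complement formula gives
$$1/C_{11}=\beta_1+X_1^T\big(\tau_pI+X_2X_2^T/\beta_2\big)^{-1}X_1 .$$
Since $\Psi$ is concave in its second argument,
$$EC_{11}=E\,\Psi\big(\beta_1,\tau_p+|X_2|^2/\beta_2,\tau_p\big)\le\Psi(\Delta_{p-1}/2,\,2\tau_{p-1},\,2\tau_p)=2\Psi .$$

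**(d)** By monotonicity we may assume that $\tau>0$. Concentrate the precisions into $Dm$ equal values $1/a$, where $a=Dm/\Delta_n$. Delete the flat weights together with as many examples, leaving $q=(D-1)m$ examples. With $X$ a $q\times Dm$ gaussian matrix, Eq. (2.3) gives
$$t(u)\le\frac{ma}{q-1}+Z,\qquad Z=\frac{\tau+E\,\mathrm{tr}(I/a+XX^T/\tau)^{-1}}{q-1}.$$
Since $q-1\ge(D-2)m$, the first term is at most $\frac D{D-2}\,m/\Delta_n$.

If $m\ge2$, then $E\,\mathrm{tr}(XX^T)^{-1}=q/(m-1)$. Hence
$$Z\le\frac{(Dm-1)\,\tau}{(m-1)(q-1)}\le\frac{4\tau}m .$$

If $m=1$, deleting one column of $X$ increases $Z$ to the value of $t$ for $q$ examples, $q$ variances equal to $a$, and noise $\tau$. Bounding the gaussian density by its maximum gives $\Psi(\Delta,\cdot,\tau)\le\sqrt{\pi\tau/(2\Delta)}$. Part (c) therefore yields
$$Z\le\tau+6\sqrt{\frac{\tau a}{q-1}}\le\frac a{D(q-1)}+10D\tau .$$
In both cases the claim follows from $(D+1)/(D-2)\le1+6/D$. ∎

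## B Averaging the resolvent

### B.1 Proof of Lemma 4

The inequality $H\preceq ER$ is Jensen's inequality for the matrix inverse.

For the other inequality, take $A=\mathrm{diag}(a_1,\dots,a_m)$. By sign symmetry, $ER$ is diagonal. Each $ER_{ii}$ is symmetric, convex and nonincreasing in the $b_j$. It is therefore at most its value when $n=\lfloor\Delta/\beta\rfloor$ coefficients equal $\beta$ and the others vanish. We bound it in that case.

Let $r$ be the number of $a_l\le\Delta$, and put $\zeta=\sum_{a_l>\Delta}1/a_l$. Then $r\le2\Delta\,\mathrm{tr}H$ and $\zeta\le2\,\mathrm{tr}H$. We claim that
$$ER_{ii}\le\frac1{a_i+\theta},\qquad\theta=\frac{(n-r-2)_+}{1/\beta+\zeta}.\tag{B.1}$$

This is immediate if $\theta=0$. Otherwise let $\gamma_l\in\mathbb R^n$ be the columns of the matrix with rows $g_1,\dots,g_n$. The Schur complement formula gives
$$R_{ii}=\frac1{a_i+\gamma_i^TY^{-1}\gamma_i},\qquad Y=\frac I\beta+\sum_{l\ne i}\frac{\gamma_l\gamma_l^T}{a_l}.$$
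Let $c$ be the component of $\gamma_i$ orthogonal to all $\gamma_l$ with $l\ne i$ and $a_l\le\Delta$. Then $|c|^2$ is chi-squared with at least $n-r$ degrees of freedom. By Cauchy–Schwarz, $\gamma_i^TY^{-1}\gamma_i\ge|c|^4/(c^TYc)$. The remaining columns are independent of $c$, so
$$E\,\frac1{\gamma_i^TY^{-1}\gamma_i}\le\Big(\frac1\beta+\zeta\Big)E|c|^{-2}\le\frac1\theta .$$
Concavity of $y\mapsto1/(a_i+1/y)$ proves (B.1).

Finally,
$$\theta\ge\beta(n-r-2)-n\beta^2\zeta\ge\Delta-\beta\,(4\Delta\,\mathrm{tr}H+3).$$
Since $\Delta H_{ii}\le1$ and $H_{ii}\le\mathrm{tr}H$, we obtain $a_i+\theta\ge(a_i+\Delta)(1-7\beta\,\mathrm{tr}H)$. Together with (B.1), this proves the lemma. ∎

### B.2 Proof of Lemma 5

Put $\psi=\xi\,(T-s)_+$ and $\phi_j=\psi/(1+b_jT)$. Write $\nabla_j$ for the gradient in $g_j$. Because $\varepsilon>0$, these functions are locally Lipschitz, and they and their gradients grow at most polynomially. Gaussian integration by parts gives
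$$E\big[\phi_j\,g_j^TRg_j\big]=E\big[\phi_j\,(T-b_jT\,g_j^TRg_j-b_j\,g_j^TR^2g_j)+g_j^TR\,\nabla_j\phi_j\big].$$
Multiply by $b_j$ and sum over $j$. Using $\sum_jb_jg_j^TRg_j=m-\varepsilon T$, we find
$$E\big[\psi\,(f(T)-m)\big]=\sum_jE\big[b_j^2\phi_j\,g_j^TR^2g_j-b_j\,g_j^TR\,\nabla_j\phi_j\big].\tag{B.2}$$

Let $e$ be the first coordinate vector. Then $\nabla_jT=-2b_jR^2g_j$ and $\nabla_jR_{11}=-2b_j(e^TRg_j)Re$. Differentiating the denominator of $\phi_j$ contributes a nonpositive term to (B.2), which we drop. Define
$$Y=\sum_j\frac{b_j^2}{1+b_jT}\,g_jg_j^T ,$$
and note that $0\preceq Y\preceq R^{-1}/T$. The right side of (B.2) is at most the expectation of
$$\psi\,\mathrm{tr}(YR^2)+2\xi\,1_{\{T>s\}}\,\mathrm{tr}(YR^3)+2\psi\,\frac{|e^TRYR^2e|}{R_{11}} .$$

We bound the three terms in turn.

- The first is at most $\psi$.
- The second is at most $2\xi T\,1_{\{T>s\}}\le2\psi+2s\xi$.
- By Cauchy–Schwarz, $|e^TRYR^2e|\le\sqrt{R_{11}(R^3)_{11}}\,/\,T\le R_{11}$. So the third is at most $2\psi$.

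It follows that $E[\psi\,(f(T)-m)]\le5E\psi+2sE\xi$. Wherever $\psi>0$, we have $f(T)-m\ge5+\kappa$. Hence $E\psi\le2sE\xi/\kappa$, and
$$E(\xi T)\le sE\xi+E\psi\le(1+2/\kappa)\,s\,E\xi .\qquad∎$$
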